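\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts,enumerate}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\T}{\mathcal T}
\newcommand{\rs}{\rho_\star}
\newcommand{\ps}{\pi_\star}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{Economic MPC of Markov Decision Processes: Relative Entropy as a Storage Functional for Nonlinear Systems with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Functional strict dissipativity carries the stability theory of economic Model Predictive Control (MPC) over to Markov Decision Processes, but outside the linear quadratic case it is usually assumed rather than proved. We consider nonlinear systems with nondegenerate additive Gaussian noise and possibly nonconvex costs of at most quadratic growth. We require either bounded inputs and dynamics within bounded distance of a Lipschitz map that is stable at infinity, or a problem that is linear quadratic up to lower-order terms. We prove that a storage functional for the Kullback-Leibler divergence exists if and only if the optimal steady-state measure is unique. It can then always be chosen as a convex function of the divergence minus the expected bias. Suppose in addition that the drift is bi-Lipschitz, and that the inputs range over a convex set, enter through a constant matrix and have an additive, strongly convex cost. Then uniqueness is automatic and the dissipation rate is linear, whatever the state cost. For compact box constraints and separable input costs, the constants do not depend on the state cost at all. For the Linear Quadratic Regulator we bound the best rate by $H_\infty$ norms, and the bounds coincide when inputs and noise are matched.
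\end{abstract}

\end{frontmatter}

\section{Introduction}

Economic Model Predictive Control (MPC) minimizes a stage cost that measures performance and need not measure the distance to any reference. For deterministic systems, its analysis rests on strict dissipativity: a storage function turns the economic cost into a tracking cost without changing the optimal policy~\cite{Angeli2012,Diehl2011}. This is a real restriction on the problem. It fails, for instance, as soon as a periodic orbit is cheaper than every steady state.

For Markov Decision Processes (MDPs), Gros and Zanon~\cite{GZ} showed that ordinary storage functions are inadequate under persistent noise. They replaced them by nonlinear \textit{functionals} of the state distribution, and the distance to the steady state by a dissimilarity such as the Kullback-Leibler divergence $D_\mathrm{KL}$. Their one example is the Linear Quadratic Regulator (LQR), where the dissipation inequality is verified for Gaussian measures along the optimal policy. This leaves open whether nonlinear economic problems possess such functionals, and what they look like.

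Later work has mostly developed the consequences of the property. The discounted case is treated in~\cite{Kordabad2022}, where storage functionals are learned under the assumption that they exist. Turnpike properties are derived from it in~\cite{Schiessl2023b}, with a nonlinear example, and certificates for learned distribution feedback are given in~\cite{Shen2026}. A mean-square notion of dissipativity is proved for generalized linear quadratic problems in~\cite{Schiessl2023a}. We know of no construction of a storage functional for $D_\mathrm{KL}$ on a class of nonconvex discrete-time problems.

More is known in continuous time. The entropy production of controlled diffusions is computed in~\cite{Pavon2006}, entropy inequalities are tied to Hamilton-Jacobi equations in~\cite{BGL2001}, and Conforti~\cite{Conforti2022} proves exponential turnpikes without convexity in the state. There, a strongly convex input cost makes every deviation from the optimal input quadratically expensive. This mechanism is absent in discrete time. The minimization in the Bellman equation is nonconvex, the optimal policy can jump, and close to a jump the input can be changed by a large amount at almost no cost.

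\textit{Contributions:} We show that the structure found in~\cite{GZ} for the LQR is general. Let $h$ be the bias and $\rs$ the optimal steady-state measure. Under an integrability and a mixing condition on the transition densities, we prove that if any storage functional exists, then one has the form
\begin{align}\label{eq:intro}
\lambda[\rho]=\phi\big(D_\mathrm{KL}(\rho\,||\,\rs)\big)-\mathbb E_{s\sim\rho}[h(s)]
\end{align}
with $\phi$ convex (Theorem~\ref{th:universal}). We verify these conditions for the two classes of nonlinear systems with Gaussian noise described in Assumption~\ref{as:gauss}. For these classes, uniqueness of $\rs$, which is a standing assumption of~\cite{GZ}, is all that~\eqref{eq:intro} requires (Theorem~\ref{th:gauss}). If the drift is moreover bi-Lipschitz and the inputs enter linearly, with convex constraints and a strongly convex cost, then~\eqref{eq:intro} works with a linear $\phi$ for \emph{every} state cost allowed by Assumption~\ref{as:gauss}, continuous or not (Theorem~\ref{th:every}). These inequalities hold for all measures of finite divergence and all policies of finite cost.

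Section~\ref{sec:mdp} fixes the setting. Section~\ref{sec:rot} proves the general form of the storage functional, and Section~\ref{sec:gauss} treats Gaussian noise. Section~\ref{sec:lqr} returns to the LQR, and Section~\ref{sec:conc} concludes. The lemmas are proved in the Appendix.

\section{Markov Decision Processes and Functional Dissipativity}\label{sec:mdp}

We consider states $s\in\mathbb R^n$, actions $a$ in a closed set $\mathbb A\subseteq\mathbb R^m$, a transition kernel $\xi[\,\cdot\,|\,s,a]$ and a stage cost $L(s,a)$. A policy is a Borel map $\pi:\mathbb R^n\to\mathbb A$. It sends a probability measure $\rho$ to
\begin{align*}
\T_\pi\rho=\int\xi[\,\cdot\,|\,s,\pi(s)]\,\rho(\mathrm ds).
\end{align*}
We write $\rho(g)$ for the integral of $g$ under $\rho$, and $\xi g(s,a)$ for its integral under $\xi[\,\cdot\,|\,s,a]$.

The optimal average cost $L_0$ and the bias $h$ solve the Bellman equation
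\begin{align}\label{eq:bellman}
h(s)+L_0=\min_{a\in\mathbb A}\ \big[L(s,a)+\xi h(s,a)\big].
\end{align}
We define the advantage and its mean as
\begin{align*}
\Delta(s,a)&=L(s,a)+\xi h(s,a)-h(s)-L_0\ \ge 0,\\
\Delta[\rho,\pi]&=\mathbb E_{s\sim\rho}[\Delta(s,\pi(s))].
\end{align*}
Our general results rest on the following conditions, where $\|\cdot\|_q$ is the norm of $L^q(\rs)$.

\begin{Assumption}\label{as:general}
There are $b,\eta>0$ and $\beta_1,\beta_2\in(0,1)$ such that the following hold.
\begin{enumerate}[1.]
\item Equation~\eqref{eq:bellman} has a Borel solution and a minimizing policy $\ps$. The closed-loop kernel $P$ of $\ps$ has an invariant probability measure $\rs$, and $\rs(e^{\eta|h|})<\infty$.
\item Each $\xi[\,\cdot\,|\,s,a]$ has a density $p_{s,a}$ with respect to $\rs$. For some function $M\ge0$ with $\rs(M)\le1$,
\begin{align}\label{eq:A2}
\|p_{s,a}\|_2^2\le e^{b(1+\Delta(s,a))}M(s)^{\beta_1}.
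\end{align}
\item $\|Pg\|_2\le\beta_2\|g\|_2$ whenever $\rs(g)=0$.
\end{enumerate}
\end{Assumption}

Items 2 and 3 hold, e.g., if all transition measures lie between two positive multiples of one probability measure. Section~\ref{sec:gauss} derives all three items from conditions on the dynamics and the cost.

We write $D[\rho]=D_\mathrm{KL}(\rho\,||\,\rs)$ and let $\mathcal R$ be the set of $\rho$ with $D[\rho]<\infty$. A pair $(\rho,\pi)$ is \emph{admissible} if $\rho\in\mathcal R$ and $\Delta[\rho,\pi]<\infty$. We use the Donsker-Varadhan formula
\begin{align}\label{eq:DV}
D[\rho]=\sup_{g\ \mathrm{bounded}}\ \big[\rho(g)-\log\rs(e^g)\big].
\end{align}
It shows that $D$ is convex and lower semicontinuous in total variation, and that $\rho(|h|)$ is bounded on sublevel sets of $D$. By Jensen's inequality, the divergence of $\xi[\,\cdot\,|\,s,a]$ is at most $\log\|p_{s,a}\|_2^2$. Also $\rho(\log M)\le D[\rho]$ by~\eqref{eq:DV}. Hence
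\begin{align}\label{eq:defective}
D[\T_\pi\rho]\le\beta_1D[\rho]+b\,\Delta[\rho,\pi]+b .
\end{align}
Admissible pairs therefore have their successor in $\mathcal R$, and their stage cost functional is
\begin{align}
\mathcal L[\rho,\pi]&=\mathbb E_{s\sim\rho}[L(s,\pi(s))-L_0]\nonumber\\
&=\Delta[\rho,\pi]+\rho(h)-\T_\pi\rho(h).\label{eq:Lid}
\end{align}

\begin{Definition}[Storage functional]\label{def:storage}
A map $\lambda:\mathcal R\to\mathbb R$ is a storage functional with rate $\varrho\in\mathcal K_\infty$ if it is bounded below on $\{D\le\delta_0\}$ for some $\delta_0>0$, and
\begin{align}\label{eq:diss}
\mathcal L[\rho,\pi]-\lambda[\T_\pi\rho]+\lambda[\rho]\ge\varrho(D[\rho])
\end{align}
holds for all admissible pairs.
\end{Definition}

Inequality~\eqref{eq:diss} is the functional strict dissipativity of~\cite{GZ} for $D_\mathrm{KL}$. The stability theorem of~\cite{GZ} asks for a bounded $\lambda$. Remark~\ref{rem:necessary} explains why we keep only a local lower bound.

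\section{Entropic Cost Rotations}\label{sec:rot}

Inequality~\eqref{eq:defective} says nothing close to $\rs$, because of its last term. We show that this term can be replaced by a quantity which involves only one step out of the steady state.

\begin{Definition}[Input modulus]
Let
\begin{align*}
\omega_0(\delta)=\sup\big\{D[\T_\pi\rs]\ :\ \Delta[\rs,\pi]\le\delta\big\}.
\end{align*}
The input modulus $\omega$ is the least concave majorant of $\omega_0$ on $\mathbb R_+$.
\end{Definition}

By~\eqref{eq:defective}, $0\le\omega(\delta)\le b(1+\delta)$, so $\omega$ is finite and nondecreasing. If $\omega_0(0^+)=0$, then for every $\epsilon>0$ some function $\epsilon+K\delta$ majorizes $\omega_0$. Hence $\omega_0(0^+)=0$ is equivalent to $\omega(0^+)=0$.

We need two lemmas. The first concerns the optimal policy alone and combines classical arguments on hypercontractivity~\cite{Ahlswede1976,BGL2014}.

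\begin{Lemma}\label{lem:sdpi}
Under Assumption~\ref{as:general} there is $\theta_0<1$, depending only on $b,\beta_1,\beta_2$, such that $D[\T_{\ps}\rho]\le\theta_0D[\rho]$ for all $\rho\in\mathcal R$.
\end{Lemma}

The second concerns $\Psi(x)=x\log x-x+1$. Recall that $D[\rho]=\rs(\Psi(\mathrm d\rho/\mathrm d\rs))$.

\begin{Lemma}\label{lem:scalar}
For $\epsilon>0$ and $N\ge1$ there are constants $K_\epsilon$ and $K_{\epsilon,N}$ such that
\begin{align}
\Psi(x+y)&\le(1+\epsilon)\Psi(x)+y\log(1+y)+K_\epsilon y,\label{eq:s1}\\
\Psi(x+v)&\le(1+\epsilon)\Psi(x)+K_{\epsilon,N}\Psi(1+v/N)\label{eq:s2}
\end{align}
for all $x,y\ge0$ and $v\ge\max\{-x,-N\}$.
\end{Lemma}

\begin{Theorem}\label{th:entropy}
Under Assumption~\ref{as:general} there are $\theta\in(0,1)$ and $C_\star>0$, depending only on $b,\beta_1,\beta_2$, such that every admissible pair satisfies
\begin{align}\label{eq:entropy}
D[\T_\pi\rho]\le\theta D[\rho]+C_\star\big(\omega(\delta)+\delta\big),\quad\delta=\Delta[\rho,\pi].
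\end{align}
\end{Theorem}

\begin{Remark}
The proof splits $\rho$ in two. The part dominated by a multiple of $\rs$ reacts to a change of policy much as $\rs$ does. The remainder is concentrated, and loses a fixed fraction of its entropy under any policy that does not pay for keeping it.
\end{Remark}

\begin{pf} (of Theorem~\ref{th:entropy})
Fix $\epsilon>0$ with $(1+\epsilon)^2\theta_0<1$, and let $N\ge3$ be chosen later. Let $r=\mathrm d\rho/\mathrm d\rs$ and $E=\{r>N\}$. Write $r=r_1+r_2$ with
\begin{align*}
r_1=r\mathbf 1_{E^\mathrm c}+\mathbf 1_E,\qquad r_2=(r-1)\mathbf 1_E .
\end{align*}
Put $\mu=\rs(r_2)<1$, $D_1=\rs(\Psi(r_1))$ and $D_2=\rs(\Psi(r)\mathbf 1_E)$, so that $D[\rho]=D_1+D_2$. On $E$ we have $\Psi(r)\ge(r-1)(\log r-1)$. Hence
\begin{align}\label{eq:mass}
\rs\big(r_2\log(1+r_2)\big)\le D_2+\mu,\quad\mu\le\frac{D_2}{\log N-1}.
\end{align}
Abbreviate $p_s=p_{s,\pi(s)}$ and $p^\star_s=p_{s,\ps(s)}$. The density of $\T_\pi\rho$ is $x+v+y$, where
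\begin{gather*}
x=\int r_1(s)p^\star_s\,\rs(\mathrm ds),\quad y=\int r_2(s)p_s\,\rs(\mathrm ds),\\
v=\int r_1(s)(p_s-p_s^\star)\,\rs(\mathrm ds).
\end{gather*}
Note that $x$, $y$ and $x+v$ are nonnegative.

\textit{The term $x$.} Any $g\ge0$ of mass $1-\mu$ satisfies
\begin{align*}
\rs(\Psi(g))=(1-\mu)D\Big[\frac{g\rs}{1-\mu}\Big]+\Psi(1-\mu),
\end{align*}
and $0\le\Psi(1-\mu)\le\mu$. Using this for $r_1$ and $x$, Lemma~\ref{lem:sdpi} gives
\begin{align}\label{eq:x}
\rs(\Psi(x))\le\theta_0D_1+\mu .
\end{align}

\textit{The term $v$.} For $t\in(0,1)$, let $\pi_t$ equal $\pi$ on $\{r_1>tN\}$ and $\ps$ elsewhere. Since $r_1\le N$ and $\rs$ is invariant, $1+v/N$ is the density of $\int_0^1\T_{\pi_t}\rs\dd t$. Since $r_1\le r$, we have $\int_0^1\Delta[\rs,\pi_t]\dd t\le\delta$. Convexity of $D$ and concavity of $\omega$ give
\begin{align}\label{eq:v}
\rs\big(\Psi(1+v/N)\big)\le\omega(\delta).
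\end{align}

\textit{The term $y$.} Let $\psi=(r_2+M)/2$, so that $\psi\rs$ has mass at most one. The function $u\log(1+u)$ is convex and vanishes at zero. Jensen's inequality for $\psi\rs$ gives, pointwise,
\begin{align*}
y\log(1+y)\le\int_E r_2(s)p_s\log\Big(1+\frac{r_2(s)p_s}{\psi(s)}\Big)\rs(\mathrm ds).
\end{align*}
We integrate, and use the concavity of the logarithm under each probability measure $p_s\rs$:
\begin{align*}
\rs\big(y\log(1+y)\big)\le\int_E r_2\log\Big(1+\frac{r_2\|p_s\|_2^2}{\psi}\Big)\rs(\mathrm ds).
\end{align*}
We have $2\psi\ge r_2^{1-\beta_1}M^{\beta_1}$. By~\eqref{eq:A2}, the last fraction is therefore at most $2r_2^{\beta_1}e^{b(1+\Delta(s,\pi(s)))}$. With~\eqref{eq:mass} and $r_2\le r$, we obtain
\begin{align}\label{eq:y}
\rs\big(y\log(1+y)\big)\le\beta_1D_2+(1+\log3+b)\mu+b\delta .
\end{align}

\textit{Conclusion.} Apply~\eqref{eq:s1} to $(x+v)+y$ and then~\eqref{eq:s2} to $x+v$. Integrating and using~\eqref{eq:x}--\eqref{eq:y} and $\rs(y)=\mu$, we get
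\begin{align*}
D[\T_\pi\rho]\le{}&(1+\epsilon)^2\theta_0D_1+\beta_1D_2+K'\mu\\
&+(1+\epsilon)K_{\epsilon,N}\,\omega(\delta)+b\delta,
\end{align*}
where $K'$ does not depend on $N$. Choose $N$ such that $\beta_1+K'/(\log N-1)<1$. The bound on $\mu$ in~\eqref{eq:mass} then yields~\eqref{eq:entropy}. $\hfill\qed$
\end{pf}

We can now identify the storage functional.

\begin{Theorem}\label{th:universal}
Under Assumption~\ref{as:general}, the following statements are equivalent.
\begin{enumerate}[1.]
\item There is a storage functional, with some rate $\varrho$.
\item $\omega(0^+)=0$.
\item There is a convex $\varphi\in\mathcal K_\infty$ such that
\begin{align}\label{eq:storage}
\lambda[\rho]=\frac{\varphi(D[\rho])}{1-\theta}-\rho(h)
\end{align}
is a storage functional with rate $\varphi$.
\end{enumerate}
If $\varrho$ is convex, one can take $\varphi(x)\ge\min\{\varrho(cx),cx\}$ with $c=(1-\theta)/(2C_\star)$. If $\varrho$ is linear, or if $\omega(\delta)\le K\delta$ for some $K$, one can take $\varphi$ linear.
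\end{Theorem}

\begin{pf}
$1\Rightarrow2$. Let $\lambda$ be a storage functional and put $\Lambda[\rho]=\lambda[\rho]+\rho(h)$. Then $\Lambda$ is bounded below on $\{D\le\delta_0\}$, and by~\eqref{eq:Lid}
\begin{align}\label{eq:Lambda}
\Lambda[\T_\pi\rho]\le\Lambda[\rho]+\Delta[\rho,\pi]-\varrho(D[\rho]).
\end{align}
Let $\pi$ have bounded advantage, and set $\rho^0=\rs$. Given $\rho^{j-1}$, apply $\pi$ once. Then apply $\ps$ at least once, and until the divergence is below $\delta_0/j$, which is possible by Lemma~\ref{lem:sdpi}. Call the result $\rho^j$. Summing~\eqref{eq:Lambda} gives
\begin{align*}
\Lambda[\rho^{j+1}]-\Lambda[\rho^j]\le\Delta[\rho^j,\pi]-\varrho(D[\T_\pi\rho^j]).
\end{align*}
By Pinsker's inequality, $\rho^j\to\rs$ in total variation. The limit superior of the right-hand side is thus at most $\Delta[\rs,\pi]-\varrho(D[\T_\pi\rs])$. Since $\Lambda[\rho^j]$ is bounded below,
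\begin{align}\label{eq:onestep}
\varrho(D[\T_\pi\rs])\le\Delta[\rs,\pi].
\end{align}
For a general $\pi$, replace it by $\ps$ where its advantage exceeds $k$ and let $k\to\infty$. Lower semicontinuity of $D$ preserves~\eqref{eq:onestep}. Hence $\omega_0\le\varrho^{-1}$, which gives statement~2.

$2\Rightarrow3$. The function
\begin{align*}
\sigma(\delta)=C_\star(\omega(\delta)+\delta)/(1-\theta)
\end{align*}
is concave and of class $\mathcal K_\infty$, so $\varphi=\sigma^{-1}$ is convex and of class $\mathcal K_\infty$. We rescale~\eqref{eq:entropy} by $\varphi$, as is done for input-to-state stability~\cite{Nesic2001}. It reads $D[\T_\pi\rho]\le\theta D[\rho]+(1-\theta)\sigma(\Delta[\rho,\pi])$, whence
\begin{align*}
\varphi(D[\T_\pi\rho])\le\theta\varphi(D[\rho])+(1-\theta)\Delta[\rho,\pi].
\end{align*}
By~\eqref{eq:Lid}, this is~\eqref{eq:diss} for~\eqref{eq:storage} with $\varrho=\varphi$. The local lower bound holds because $\rho(|h|)$ is bounded on sublevel sets of $D$.

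The implication $3\Rightarrow1$ is trivial. If $\varrho$ is convex, then $\omega\le\varrho^{-1}$, which gives the stated bound on $\varphi$. If $\omega(\delta)\le K\delta$, use $K\delta$ in place of $\omega(\delta)$ in $\sigma$. $\hfill\qed$
\end{pf}

\begin{Remark}
The theory of~\cite{GZ} has a second hypothesis, a $\mathcal K_\infty$ upper bound on the rotated value function. With the normalization $\rs(h)=0$, this function is $\rho(h)+\lambda[\rho]$. For~\eqref{eq:storage} it equals $\varphi(D[\rho])/(1-\theta)$, so the bound is automatic.
\end{Remark}

\begin{Remark}\label{rem:necessary}
An entropic term cannot be avoided. Summing~\eqref{eq:Lambda} along $\ps$ shows that every storage functional satisfies $\lambda[\rho]\ge\varrho(D[\rho])-\rho(h)-C$ for some constant $C$. In the setting of the next section, $\lambda$ is therefore unbounded on the measures supported in the unit ball. In particular, it is not a polynomial in $\rho$, of any degree, with locally bounded kernels.
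\end{Remark}

\section{The Gaussian Case}\label{sec:gauss}

We now consider the dynamics
\begin{align}\label{eq:dyn}
s_+=f(s,a)+w,\qquad w\sim\mathcal N(0,\Sigma_w),\quad\Sigma_w\succ0,
\end{align}
with i.i.d. noise. We write $\jb s=1+|s|$, and $c,C$ for positive constants that may change from line to line.

We call a map $F_0$ \emph{stable at infinity} if it is globally Lipschitz and there are $\beta\in(0,1)$ and a globally Lipschitz function $W(s)\ge\jb s$ with
\begin{align}\label{eq:W}
W(F_0(s))\le\beta W(s)+C .
\end{align}
For a Lipschitz map, $|F_0(s)|\le\beta|s|+C$ suffices. Multiple equilibria, cycles and chaos in a bounded region are allowed.

\begin{Assumption}\label{as:gauss}
The maps $f$ and $L$ are Borel and continuous in $a$, and one of the following holds.
\begin{enumerate}[(a)]
\item $\mathbb A$ is compact, $|L(s,a)|\le C\jb s^2$, and $|f(s,a)-F_0(s)|\le C$ for a map $F_0$ that is stable at infinity.
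\item $\mathbb A=\mathbb R^m$ and, for a stabilizable pair $(A,B)$ and a matrix $H\succ0$,
\begin{gather*}
|f(s,a)-As-Ba|\le C,\\
\Big|L(s,a)-\begin{bmatrix}s\\a\end{bmatrix}^{\!\top}\!H\begin{bmatrix}s\\a\end{bmatrix}\Big|\le C(\jb s+|a|).
\end{gather*}
\end{enumerate}
\end{Assumption}

In case (b), let $X$ and $K$ be the Riccati matrix and the LQR gain of $(A,B,H)$. We put $A_\mathrm c=A-BK$ and $\bar R=R+B^\top XB$, where $R$ is the input block of $H$. The map $F_0(s)=A_\mathrm cs$ is then stable at infinity, with $W$ equal to one plus a suitable norm. In the proofs for this section we take $\Sigma_w=I$, which a linear change of coordinates achieves.

\subsection{Existence of a Storage Functional}

\begin{Lemma}\label{lem:bellman}
Under Assumption~\ref{as:gauss}, equation~\eqref{eq:bellman} has a Borel solution with $|h|\le C\jb s^2$ and a minimizing policy. For some policy $\pi_0$ with $|\pi_0(s)|\le C\jb s$,
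\begin{align}\label{eq:T}
&|a-\pi_0(s)|^2+|f(s,a)-F_0(s)|^2\nonumber\\
&\qquad\le C\big(\jb s+\Delta(s,a)\big).
\end{align}
In case (a), the constant in~\eqref{eq:T} does not depend on $L$.
\end{Lemma}

We fix this solution. The steady-state density is not known explicitly. The next lemma shows that its negative logarithm nevertheless contracts in a single step.

\begin{Lemma}\label{lem:U}
Let Assumption~\ref{as:gauss} hold, and let $\ps$ be any minimizing policy in~\eqref{eq:bellman}. It has a unique invariant probability measure $\rs$. Its Lebesgue density is $(2\pi)^{-n/2}e^{-U}$, where $U\ge0$ and, for some $\theta_1\in(0,1)$ and all $s,y$,
\begin{gather}
c|y|^2-C\le U(y)\le C\jb y^2,\label{eq:Uquad}\\
U(y)\le\theta_1U(s)+\tfrac23|y-F_0(s)|^2+C.\label{eq:Q}
\end{gather}
The constants depend only on $n$, $F_0$, $W$ and the constants in~\eqref{eq:W} and~\eqref{eq:T}.
\end{Lemma}

\begin{Proposition}\label{prop:verify}
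Assumption~\ref{as:gauss} implies Assumption~\ref{as:general}. In case (a), $b,\beta_1,\beta_2$ do not depend on $L$.
\end{Proposition}

\begin{pf}
Item 1 follows from Lemmas~\ref{lem:bellman} and~\ref{lem:U}. For any $z$ we have $\frac23|y-F_0(s)|^2\le\frac34|y-z|^2+6|z-F_0(s)|^2$. Hence~\eqref{eq:Q} gives
\begin{align}\label{eq:kernel}
&\int(1+|y-z|^2)\,e^{-|y-z|^2+U(y)}\dd y\nonumber\\
&\qquad\le Ce^{\theta_1U(s)+6|z-F_0(s)|^2}.
\end{align}
Fix $\theta_1<\theta_2<\theta_3<1$. Take $z=f(s,a)$, use~\eqref{eq:T}, and absorb $C\jb s$ by means of~\eqref{eq:Uquad}. This yields
\begin{align}\label{eq:p2}
\|p_{s,a}\|_2^2\le Ce^{\theta_2U(s)+C\Delta(s,a)}.
\end{align}
Item 2 follows with $M=e^{\theta_3U}/\rs(e^{\theta_3U})$ and $\beta_1=\theta_2/\theta_3$.

For item 3, let $\rs(g)=0$ and $\|g\|_2=1$, and let $\nu$ be uniform on the unit ball. Then $|\nu(g)|\le C$ and $|Pg|^2\le Ce^{\theta_2U}$. So there is a ball $\mathcal B$, independent of $g$, with $\int_{\mathcal B^\mathrm c}(Pg-\nu(g))^2\dd\rs\le\frac12$. On $\mathcal B$ we have $P(s,\cdot)\ge\epsilon\nu$ for some $\epsilon>0$. There, the variance of $g$ under $P(s,\cdot)$ is at least $\epsilon(Pg(s)-\nu(g))^2$. This variance has $\rs$-mean $1-\|Pg\|_2^2$. Therefore
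\begin{align*}
\|Pg\|_2^2\le\|Pg-\nu(g)\|_2^2\le\frac{1-\|Pg\|_2^2}{\epsilon}+\frac12,
\end{align*}
i.e., $\|Pg\|_2^2\le(1+\epsilon/2)/(1+\epsilon)$. The cost entered items 2 and 3 only through~\eqref{eq:T}. $\hfill\qed$
\end{pf}

As in~\cite{GZ}, an optimal steady-state measure is the first component of a pair $(\rho,\pi)$ that minimizes $\mathbb E_{s\sim\rho}[L(s,\pi(s))]$ subject to $\rho=\T_\pi\rho$.

\begin{Theorem}\label{th:gauss}
Under Assumption~\ref{as:gauss}, $\rs$ is an optimal steady-state measure. A storage functional exists if and only if there is no other one. In that case~\eqref{eq:storage} is a storage functional with rate $\varphi$, for some convex $\varphi\in\mathcal K_\infty$.
\end{Theorem}

\begin{pf}
In case (a), every steady state has finite second moments, since $\xi W^2\le\beta W^2+C$~\cite[Theorem~14.3.7]{Meyn2009}. In case (b), this holds for every steady state of finite cost, since $H\succ0$. The cost of such a pair is $L_0+\Delta[\rho,\pi]$. The optimal steady states are thus those among them with $\Delta[\rho,\pi]=0$. They include the invariant measure of every minimizing policy.

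Let $(\rho,\pi)$ be an optimal steady state. By convexity and~\eqref{eq:p2}, $D[\rho]=D[\T_\pi\rho]\le C+\rho(U)<\infty$. If a storage functional exists, then~\eqref{eq:diss} gives $D[\rho]=0$.

Conversely, assume uniqueness and put $f_\star(s)=f(s,\ps(s))$. The minimizers in~\eqref{eq:bellman} form a compact set by~\eqref{eq:T}. Fix a coordinate $i$ and a sign. By measurable selection, some minimizing policy $\pi'$ maximizes $\pm f_i(s,\cdot)$ over this set at every $s$. Its invariant measure is optimal and hence equals $\rs$. So $f_i(s,\pi'(s))$ and $f_{\star,i}(s)$ have the same $\rs$-mean, namely that of $s_i$. As one dominates the other, they agree almost everywhere. Thus, for almost every $s$, all minimizers $a$ satisfy $f(s,a)=f_\star(s)$.

Suppose that $\omega_0(0^+)>0$. Then there are policies $\pi_j$ with $\sum_j\Delta[\rs,\pi_j]<\infty$ and $\inf_jD[\T_{\pi_j}\rs]>0$. For almost every $s$ we have $\Delta(s,\pi_j(s))\to0$. The sequence $\pi_j(s)$ is then bounded by~\eqref{eq:T}, and its cluster points are minimizers. Hence $d_j(s)=f(s,\pi_j(s))-f_\star(s)\to0$. By~\eqref{eq:T}, $|d_j|^2$ is dominated by the integrable function $C(\jb s+\sum_k\Delta(s,\pi_k(s)))$. Joint convexity of the divergence gives
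\begin{align}\label{eq:girsanov}
D[\T_{\pi_j}\rs]\le\tfrac12\rs(|d_j|^2),
\end{align}
which tends to zero, a contradiction. Theorem~\ref{th:universal} concludes the proof. $\hfill\qed$
\end{pf}

\subsection{A Linear Rate for Every State Cost}

Uniqueness is a property of the solution. We now replace it by a condition on the data that does not involve the state cost, and obtain a linear rate.

\begin{Assumption}\label{as:twist}
The dynamics and the cost read
\begin{align*}
f(s,a)=F(s)+Ba,\qquad L(s,a)=\ell_\mathrm s(s)+\ell_\mathrm a(a).
\end{align*}
The map $F$ is a bi-Lipschitz bijection of $\mathbb R^n$, the set $\mathbb A$ is convex, and $\ell_\mathrm a$ is strongly convex.
\end{Assumption}

We speak of the \emph{box case} if, in addition, $\mathbb A$ is a product of compact intervals and $\ell_\mathrm a(a)=\sum_i\ell_i(a_i)$.

\begin{Theorem}\label{th:every}
Under Assumptions~\ref{as:gauss} and~\ref{as:twist}, the optimal steady-state measure is unique. There are $\kappa>0$ and $\theta\in(0,1)$ such that
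\begin{align}\label{eq:linear}
\lambda[\rho]=\kappa D_\mathrm{KL}(\rho\,||\,\rs)-\mathbb E_{s\sim\rho}[h(s)]
\end{align}
is a storage functional with rate $\varrho(x)=(1-\theta)\kappa x$. In the box case, $\kappa$ and $\theta$ do not depend on $\ell_\mathrm s$.
\end{Theorem}

\begin{Remark}
The theorem is a statement about all policies, not only the optimal one. Along any sequence of admissible pairs with $\rho_{k+1}=\T_{\pi_k}\rho_k$, it gives
\begin{align*}
D[\rho_k]\le\theta^kD[\rho_0]+\frac1\kappa\sum_{j<k}\theta^{k-1-j}\Delta[\rho_j,\pi_j].
\end{align*}
This applies to finite-horizon MPC policies and to learned policies alike. They need not be continuous or pointwise close to $\ps$.
\end{Remark}

The bound~\eqref{eq:girsanov} is too weak to prove this. Moving a switching surface of $\ps$ by $\epsilon$ typically costs order $\epsilon^2$, while the right-hand side of~\eqref{eq:girsanov} is of order $\epsilon$. We use instead that cheap deviations exist only on thin sets. For $t>0$, let
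\begin{align*}
G_t(s)=\max_{a\in\mathbb A}\ \big[t\,|a-\ps(s)|-\Delta(s,a)\big]\ \ge0 .
\end{align*}

\begin{Lemma}\label{lem:margin}
Under Assumptions~\ref{as:gauss} and~\ref{as:twist}, for all $t>0$ and $Z\ge1$,
\begin{align}\label{eq:margin}
\int_{|s|\le Z}G_t(s)\dd s\le CZ^{n+2}\,t^2 .
\end{align}
In the box case, $C$ does not depend on $\ell_\mathrm s$.
\end{Lemma}

The lemma borrows from optimal transport, where semiconcavity and exchange arguments give almost everywhere uniqueness~\cite{Gangbo1996} and bound the size of singular sets~\cite{Carlier2024}.

\begin{pf} (of Theorem~\ref{th:every})
By Proposition~\ref{prop:verify} and Theorems~\ref{th:universal} and~\ref{th:gauss}, it suffices to prove $D[\T_\pi\rs]\le C\delta$ whenever $\delta=\Delta[\rs,\pi]$ is finite.

Let $E=\{s:\Delta(s,\pi(s))>\jb s\}$. The density of $\T_\pi\rs$ is $1+v_1+v_2$, where $v_1$ and $v_2$ are the $\rs$-integrals of $p_{s,\pi(s)}-p_{s,\ps(s)}$ over $E$ and $E^\mathrm c$. Both $1+v_1$ and $1+v_2$ are probability densities. By~\eqref{eq:s2} with $\epsilon=N=1$, and since $\Psi(1+v)\le v^2$,
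\begin{align*}
D[\T_\pi\rs]\le2\rs(\Psi(1+v_1))+C\|v_2\|_2^2 .
\end{align*}
On $E$, inequality~\eqref{eq:T} gives $|\pi-\ps|^2\le C\Delta(s,\pi(s))$. The first term is therefore at most $C\delta$, as in~\eqref{eq:girsanov}.

For $s\notin E$, the segment from $f(s,\ps(s))$ to $f(s,\pi(s))$ stays within $C\jb s^{1/2}$ of $F_0(s)$. Differentiating the Gaussian density along it and using~\eqref{eq:kernel}, we obtain
\begin{align*}
\|p_{s,\pi(s)}-p_{s,\ps(s)}\|_2\le C|\pi(s)-\ps(s)|\,e^{\theta_2U(s)/2}.
\end{align*}
Hence $\|v_2\|_2\le CI$ with $I=\rs(|\pi-\ps|e^{\theta_2U/2})$.

For $\tau>0$, let $t_j=\tau e^{\theta_2(j+1)/2}$ and $S_j=\{j\le U<j+1\}$. By~\eqref{eq:Uquad}, $S_j$ lies in the ball of radius $C(1+j)^{1/2}$. Lemma~\ref{lem:margin} gives
\begin{align*}
\tau I-\delta&\le\sum_{j\ge0}\int_{S_j}G_{t_j}\dd\rs\\
&\le C\tau^2\sum_{j\ge0}e^{-(1-\theta_2)j}(1+j)^{\frac{n+2}2}\le C\tau^2 .
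\end{align*}
Optimizing over $\tau$ yields $I^2\le C\delta$. In the box case, none of the constants used depends on $\ell_\mathrm s$. $\hfill\qed$
\end{pf}

\subsection{Illustration}

Consider $s_+=-s/2+a+w$ with $|a|\le1$ and $L=(|s|-1)^2+a^2$. Without noise, the best steady states cost $9/13$, while the orbit alternating between $\pm4/5$ costs $1/5$ per step. The deterministic problem is therefore not dissipative. For every positive noise variance, Theorem~\ref{th:every} makes the problem strictly dissipative at a linear rate. The same $\kappa$ and $\theta$ remain valid if $(|s|-1)^2$ is replaced by any Borel function of at most quadratic growth.

The invertibility of $F$ cannot simply be dropped. For $s_+=a+w$, $|a|\le1$ and $L=a^2-2s^2$, the constant policies $a=\pm1$ give two optimal steady-state measures, so no storage functional exists.

The nondegeneracy of the noise cannot simply be dropped either. For $s_{1,+}=w$, $s_{2,+}=s_1+a$ and $L=|s|^2+a^2$, the optimal policy is $a=-s_1/2$, and $\rs$ is a nondegenerate Gaussian. Rounding $s_1+a$ to a fine grid costs arbitrarily little and makes the next divergence infinite.

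\section{The LQR Case}\label{sec:lqr}

For the LQR itself, the advantage is $|\bar R^{1/2}(a+Ks)|^2$. Then~\eqref{eq:girsanov} already gives a linear bound on $\omega$, so~\eqref{eq:linear} is a storage functional even if $A$ is singular or $H$ has cross terms. Its restriction to centered Gaussian measures has the form found in~\cite{GZ}.

Here we can also locate the best linear rate over \emph{all} storage functionals. Let $\Sigma_\infty$ be the covariance of $\rs$, and assume $\bar B=B\bar R^{-1/2}\neq0$. For a matrix $Y$ define the $H_\infty$ norm
\begin{align*}
\Gamma(Y)=\max_{|z|=1}\big\|\Sigma_\infty^{-1/2}(zI-A_\mathrm c)^{-1}Y\big\| .
\end{align*}

\begin{Proposition}\label{prop:lqr}
For the LQR with $\Sigma_w\succ0$, a storage functional with rate $\varrho(x)=\bar cx$, $\bar c>0$, exists if
\begin{align*}
\bar c\,\|\Sigma_w^{-1/2}\bar B\|^2\,\Gamma(\Sigma_w^{1/2})^2\le2,
\end{align*}
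and only if $\bar c\,\Gamma(\bar B)^2\le2$. The two conditions coincide if inputs and noise are matched, i.e., if $\bar B\bar B^\top$ is a multiple of $\Sigma_w$.
\end{Proposition}

\begin{pf}
We use the following inequality of Chen, Dafnis and Paouris~\cite{Chen2015}. Let $s_0,\dots,s_T$ be centered and jointly Gaussian, with joint covariance at most $q$ times its block diagonal part. Then all $g_k\ge0$ satisfy
\begin{align*}
\mathbb E\prod_kg_k(s_k)\le\prod_k\big(\mathbb E\,g_k(s_k)^q\big)^{1/q}.
\end{align*}
The stationary optimal process meets this hypothesis with $q=\Gamma(\Sigma_w^{1/2})^2$, the supremum of its normalized spectral density. By the Donsker-Varadhan formula, $\sum_{k\le T}D[\rho_k]$ is then at most $q$ times the divergence of the law of a controlled path from that of the stationary one. The chain rule gives
\begin{align*}
\sum_{k\le T}D[\rho_k]\le qD[\rho_0]+\frac q2\|\Sigma_w^{-1/2}\bar B\|^2\sum_{k<T}\Delta[\rho_k,\pi_k].
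\end{align*}
Let $\Lambda[\rho]$ be the supremum of $\sum_k(\bar cD[\rho_k]-\Delta[\rho_k,\pi_k])$ over all finite, possibly empty, admissible trajectories from $\rho$. This is the available storage of Willems~\cite{Willems1972}. Under the first condition, $0\le\Lambda\le\bar cqD$. By construction $\Lambda$ satisfies~\eqref{eq:Lambda}, so $\Lambda[\rho]-\rho(h)$ is a storage functional.

For necessity, apply $a=-Ks+\bar R^{-1/2}u_k$ with a periodic deterministic sequence $u_k$. There is a periodic trajectory $\mathcal N(\mu_k,\Sigma_\infty)$ with $\mu_{k+1}=A_\mathrm c\mu_k+\bar Bu_k$. Summing~\eqref{eq:diss} over a period gives $\bar c\sum|\Sigma_\infty^{-1/2}\mu_k|^2\le2\sum|u_k|^2$. Add these inequalities for the real and imaginary parts of $z^ku$, where $z$ is a root of unity. As such $z$ are dense in the circle, $\bar c\,\Gamma(\bar B)^2\le2$.

The last claim holds because $\Gamma(Y)$ depends only on $YY^\top$. $\hfill\qed$
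\end{pf}

\section{Conclusion}\label{sec:conc}

For the nonlinear problems with Gaussian noise covered by Assumption~\ref{as:gauss}, functional strict dissipativity in $D_\mathrm{KL}$ is equivalent to uniqueness of the optimal steady-state measure. The storage functional need not be searched for on the space of measures, since the bias, the steady-state measure and one scalar function determine it. Under Assumption~\ref{as:twist}, dissipativity at a linear rate is a property of the plant and of the input cost, and holds for every state cost that Assumption~\ref{as:gauss} allows.

Some limitations remain. Evaluating the storage functional requires $h$ and $\rs$, although its existence in Theorem~\ref{th:every} is read off the data. Outside the LQR case we have not tracked how the constants depend on the dimension or on the noise level. Degenerate noise and hard state constraints are not covered.

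\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sdpi}}

Let $q=2/\beta_1>2$. By~\eqref{eq:A2} and the Cauchy-Schwarz inequality, $\|Pg\|_q\le e^{b/2}\|g\|_2$. For $t\in(0,1)$, define $q'>2$ by $1/q'=(1-t)/2+t/q$. If $\rs(g_0)=0$, H\"older's inequality gives
\begin{align*}
\|Pg_0\|_{q'}\le\beta_2^{1-t}e^{bt/2}\|g_0\|_2 .
\end{align*}
Choose $t$ so small that $(q'-1)\beta_2^{2-2t}e^{bt}\le1$.

For a constant $\bar g$ and a centered function $u$, we have the classical bound
\begin{align*}
\|\bar g+u\|_{q'}^2\le\bar g^2+(q'-1)\|u\|_{q'}^2 .
\end{align*}
Indeed, $\tau\mapsto\|\bar g+\tau u\|_{q'}^2$ has zero derivative at $0$, and its second derivative is at most $2(q'-1)\|u\|_{q'}^2$ by H\"older's inequality. Taking $\bar g=\rs(g)$ and $u=P(g-\bar g)$, we obtain $\|Pg\|_{q'}\le\|g\|_2$ for all $g\in L^2(\rs)$.

Apply this to $e^{g/2}$ with $g$ bounded, and use $e^{Pg/2}\le Pe^{g/2}$. With $\theta_0=2/q'$, we get $\theta_0\log\rs(e^{Pg/\theta_0})\le\log\rs(e^g)$. By~\eqref{eq:DV},
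\begin{align*}
\T_{\ps}\rho(g)=\rho(Pg)\le\theta_0D[\rho]+\log\rs(e^g).
\end{align*}
A second use of~\eqref{eq:DV} gives the claim.

\subsection{Proof of Lemma~\ref{lem:scalar}}

Convexity gives $\Psi(x+y)\le\Psi(x)+y\log(x+y)$. Let $k\ge1$. If $x\le k(1+y)$, then $\log(x+y)\le\log(1+y)+\log(k+1)$. Otherwise $x>k$ and $y<x/k$, so $y\log(x+y)\le(x/k)\log(2x)$. This is at most $\epsilon\Psi(x)$ if $k$ is large enough, which proves~\eqref{eq:s1}.

Let $J(u)=\Psi(1+u)$ on $[-1,\infty)$, and put $u=x-1$. The ratio $J(u)/u^2$ extends to a positive continuous function, and $J(u)\sim u\log u$ as $u\to\infty$. Hence there is $\tau>0$ such that $J(u+v)\le(1+\epsilon)J(u)$ whenever $|v|\le\tau|u|$.

The same two facts show that $J(u)$ lies between two positive multiples of $j(|u|)$, where $j(t)=t\log(1+t)$. The function $j$ is increasing, and $j(kt)\le k^2j(t)$ for $k\ge1$. If $|v|>\tau|u|$, then $|u+v|\le(1+1/\tau)N|v/N|$, so $J(u+v)\le K_{\epsilon,N}J(v/N)$. This proves~\eqref{eq:s2}.

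\subsection{Proof of Lemma~\ref{lem:bellman}}

We make the cost coercive by a classical rotation, and then use the vanishing discount method~\cite{HLL}.

In case (a), let $\pi_0$ be constant, $\bar W=W^2$ and $h_0=-C_1\bar W$. By~\eqref{eq:W}, $\xi\bar W\le\beta\bar W+C$ for all actions.

In case (b), let $\pi_0(s)=-Ks$, $\bar W=W$ and $h_0=s^\top Xs-C_1\bar W$. With $v=a-\pi_0(s)$, we have $\xi\bar W\le\beta\bar W+C(1+|v|)$. By the Riccati equation, rotating $L$ by $s^\top Xs$ gives $v^\top\bar Rv$ up to an error of at most $C(\jb s+|v|)$.

In both cases, taking first $C_1$ and then $C_2$ large, the cost $\bar L=L+\xi h_0-h_0+C_2$ satisfies
\begin{gather}
\bar L(s,a)\ge\bar W(s)+c|a-\pi_0(s)|^2,\label{eq:coercive}\\
\bar L(s,\pi_0(s))\le C\bar W(s).\nonumber
\end{gather}
The kernel $P_0$ of $\pi_0$ satisfies $P_0\bar W\le\beta\bar W+C$.

For $\gamma\in[\frac12,1)$, let $V_\gamma$ be the $\gamma$-discounted value function of $\bar L$. Using $\pi_0$, we find $V_\gamma\le C\bar W+C/(1-\gamma)$. The cost is nonnegative and inf-compact in $a$, and the kernel is strongly continuous in $a$. So $V_\gamma$ is Borel and solves the discounted Bellman equation, with an attained minimum~\cite[Theorem~4.2.3]{HLL}. Put $u_\gamma=V_\gamma-\inf V_\gamma\ge0$ and $g_\gamma=(1-\gamma)\inf V_\gamma\in[0,C]$. Then
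\begin{align}\label{eq:disc}
u_\gamma(s)+g_\gamma=\min_a\ \big[\bar L(s,a)+\gamma\,\xi u_\gamma(s,a)\big].
\end{align}

We next bound $u_\gamma$ uniformly in $\gamma$. Take a state with $u_\gamma\le1$ and a minimizing action there. By~\eqref{eq:coercive} and~\eqref{eq:disc}, the state, the action and the value of $\xi u_\gamma$ at this pair are bounded independently of $\gamma$. Hence $\nu(u_\gamma)\le C$, where $\nu$ is uniform on the unit ball.

Choose a ball $\mathcal B$ outside of which $P_0\bar W\le\frac{1+\beta}2\bar W$. Choose $\epsilon>0$ with $P_0(s,\cdot)\ge\epsilon\nu$ on $\mathcal B$, and let $Q(s,\cdot)=P_0(s,\cdot)-\epsilon\mathbf 1_{\mathcal B}(s)\nu$. For a large constant $N$, the function $W'=\bar W+N$ satisfies
\begin{align*}
QW'\le\begin{cases}\beta\bar W+(1-\epsilon/2)N&\text{on }\mathcal B,\\ W'-\frac{1-\beta}2\bar W&\text{elsewhere.}\end{cases}
\end{align*}
Since $\bar W\ge1$, it follows that $QW'\le\beta'W'$ with $\beta'<1$. Testing~\eqref{eq:disc} with $\pi_0$ gives $u_\gamma\le CW'+Qu_\gamma$. As $u_\gamma/W'$ is bounded, iteration gives $u_\gamma\le C\bar W$, uniformly in $\gamma$.

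The Gaussian convolutions of the $u_\gamma$ are therefore locally bounded and locally equi-Lipschitz. Along some sequence $\gamma\to1$ they converge locally uniformly, and $g_\gamma\to g$. For each $s$, the minimizers in~\eqref{eq:disc} stay in a compact set by~\eqref{eq:coercive}. Hence $u_\gamma$ converges pointwise to some $u$ with $0\le u\le C\bar W$. By dominated convergence, $u+g=\min_a[\bar L+\xi u]$.

Thus $h=h_0+u$ and $L_0=g-C_2$ solve~\eqref{eq:bellman}, and a minimizing policy exists by measurable selection. In case (a), the left-hand side of~\eqref{eq:T} is bounded regardless of $L$. In case (b), $\Delta\ge\bar L-u-g\ge c|v|^2-C\jb s$ and $|f-F_0|\le C(1+|v|)$, which gives~\eqref{eq:T}.

\subsection{Proof of Lemma~\ref{lem:U}}

At large scales, $U$ behaves like the quasi-potential of Freidlin and Wentzell~\cite{FW}, i.e., the least noise energy needed to reach a point. We obtain~\eqref{eq:Q} by shrinking the noise along a nearly optimal path.

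\textit{Step 1: quadratic bounds.} Let $f_\star(s)=f(s,\ps(s))$. By~\eqref{eq:T}, $|f_\star-F_0|\le C\jb s^{1/2}$. With~\eqref{eq:W}, this gives
\begin{align*}
W(f_\star(s)+w)^2\le\beta'W(s)^2+C(1+|w|^2)
\end{align*}
for some $\beta'<1$. For small $\eta'>0$, we get $Pe^{\eta'W^2}\le\frac12e^{\eta'W^2}+C$. The transition density is positive and balls are small sets. By~\cite[Theorems~15.0.1 and~14.3.7]{Meyn2009}, there is a unique invariant probability measure, and $\rs(e^{\eta'|s|^2})\le C$. Invariance means that
\begin{align}\label{eq:inv}
e^{-U(y)}=\int e^{-|y-f_\star(s)|^2/2}\rs(\mathrm ds).
\end{align}
Hence $U\ge0$, and Jensen's inequality gives the upper bound in~\eqref{eq:Uquad}. The lower bound follows from $\frac12|y-f_\star|^2\ge c|y|^2-2c|f_\star|^2$ with $c$ small.

By~\eqref{eq:inv}, $U$ is smooth and $U-|y|^2/2$ is concave. Therefore $0\le U(y-\nabla U(y))\le U(y)-\frac12|\nabla U(y)|^2$, and so $|\nabla U(y)|\le C\jb y$.

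\textit{Step 2: two recursions.} Restrict the integral~\eqref{eq:inv} to the unit ball around $s$ and use the gradient bound. For all $s,y$, this gives
\begin{align}\label{eq:up}
U(y)\le U(s)+\tfrac12|y-F_0(s)|^2+C(\jb s+|y|)^{3/2}.
\end{align}
Conversely, by the Gaussian moment of $\rs$ and~\eqref{eq:Uquad}, a ball of radius $C\jb y$ carries half of the integral~\eqref{eq:inv}. Its volume is polynomial in $\jb y$. Every $y$ thus has a predecessor $s$ with $|s|\le C\jb y$ and
\begin{align}\label{eq:down}
U(y)\ge U(s)+\tfrac12|y-F_0(s)|^2-C\jb y^{3/2}.
\end{align}

\textit{Step 3: the recent noise is large.} Fix $s$ and an integer $k$, and let $Z=\jb s$. Put $x_k=s$, let $x_j$ be a predecessor of $x_{j+1}$ for $j=k-1,\dots,0$, and let $w_j=x_{j+1}-F_0(x_j)$. By~\eqref{eq:down},
\begin{align}\label{eq:path}
U(s)\ge U(x_0)+\tfrac12\sum_{j<k}|w_j|^2-C_kZ^{3/2}.
\end{align}
If $Z\ge C_k^2$, then~\eqref{eq:Uquad} and~\eqref{eq:path} give $W(x_0)\le C'Z$, with $C'$ independent of $k$. Iterating~\eqref{eq:W} gives
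\begin{align*}
Z\le W(s)\le\beta^kC'Z+C+C\sum_{j<k}|w_j| .
\end{align*}
Fix $k$ with $\beta^kC'\le\frac12$. For all large $Z$, we then have $cZ^2\le\sum_j|w_j|^2\le CZ^2$.

\textit{Step 4: shrinking the noise.} For $\epsilon\in(0,1)$, let $x_0'=x_0$ and $x'_{j+1}=F_0(x_j')+(1-\epsilon)w_j$. As $F_0$ is Lipschitz, $|x_j'-x_j|\le C\epsilon Z$. Apply~\eqref{eq:up} along the new path and compare with~\eqref{eq:path}:
\begin{align*}
U(x_k')\le U(s)-c\epsilon Z^2+CZ^{3/2}.
\end{align*}
Let $y$ be arbitrary and $d=|y-F_0(s)|$. One more application of~\eqref{eq:up} gives
\begin{align*}
U(y)&\le U(x_k')+\tfrac12(d+C\epsilon Z)^2+C(Z+d)^{3/2}\\
&\le U(s)+\tfrac23d^2-(c\epsilon-C\epsilon^2)Z^2+CZ^{3/2},
\end{align*}
with constants independent of $\epsilon$. Fix $\epsilon$ small. Since $U(s)\le CZ^2$, this proves~\eqref{eq:Q} for large $Z$. For bounded $Z$, inequality~\eqref{eq:Q} follows directly from~\eqref{eq:up}.

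\subsection{Proof of Lemma~\ref{lem:margin}}

By~\eqref{eq:T}, $|a-\ps(s)|^2\le C(\jb s+\Delta(s,a))$. Hence the maximum in $G_t$ is attained and $G_t\le Ct^2+\jb s$. This proves~\eqref{eq:margin} for $t\ge1$, so let $t<1$.

We use the variable $z=F(s)$, and regard $G_t$, $\Delta$ and $a_\star=\ps(s)$ as functions of $z$. This changes radii and volumes by bounded factors only. Let $\tilde h$ be the convolution of $h$ with the noise density, and let
\begin{align*}
u(z)=\min_{a\in\mathbb A}\ \big[\ell_\mathrm a(a)+\tilde h(z+Ba)\big].
\end{align*}
Then $\Delta(z,a)=\ell_\mathrm a(a)+\tilde h(z+Ba)-u(z)$. Both $u$ and $\nabla^2\tilde h$ grow at most quadratically.

Let $\chi\ge0$ be a smooth cutoff, equal to one on $\{|z|\le Z\}$ and to zero outside $\{|z|\le2Z\}$. We choose it with derivatives up to order two bounded independently of $Z$. Let $\alpha$ be the modulus of strong convexity of $\ell_\mathrm a$.

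\textit{General case.} Let $|z|\le2Z$, let $a_t$ attain $G_t(z)$, and let $e$ be a unit vector with $e^\top(a_t-a_\star)=|a_t-a_\star|$. Since $\Delta(z,a_t)\le|a_t-a_\star|$, both actions have norm at most $CZ$. The action $a_t$ minimizes $\Delta(z,a)-te^\top a$ over $\mathbb A$, and $a_\star$ minimizes $\Delta(z,a)$. Let
\begin{align*}
\zeta=\nabla\tilde h(z+Ba_t)-\nabla\tilde h(z+Ba_\star).
\end{align*}
The subdifferential of $\ell_\mathrm a$ on $\mathbb A$ is strongly monotone. The two first-order conditions therefore give $\alpha|a_t-a_\star|\le t+\|B\||\zeta|$. With $\tau=\sqrt n\|B\|t/\alpha$, it follows that
\begin{align}\label{eq:G1}
G_t(z)\le t^2/\alpha+\max_j\big[\tau|\zeta_j|-\Delta(z,a_t)\big].
\end{align}
Let $e_j$ denote the coordinate vectors, and define
\begin{align*}
S_j(z)=2u(z)-u(z+\tau e_j)-u(z-\tau e_j)+C_3Z^2\tau^2 .
\end{align*}
Bound one of the values $u(z\pm\tau e_j)$ from above using $a_t$ and the other using $a_\star$, according to the sign of $\zeta_j$. Expanding $\tilde h$ to second order, we obtain for large $C_3$
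\begin{align*}
\tau|\zeta_j|-\Delta(z,a_t)\le S_j(z).
\end{align*}
Using $a_\star$ for both values gives $S_j(z)\ge0$. Hence $G_t\le t^2/\alpha+\sum_jS_j$ by~\eqref{eq:G1}. Moving the second difference from $u$ onto $\chi$ gives $\int\chi S_j\dd z\le CZ^{n+2}\tau^2$. This proves~\eqref{eq:margin}.

\textit{Box case.} Here we use no bound on $\tilde h$. Let $b_i$ be the $i$-th column of $B$, let $\tau=\sqrt m\,t/\alpha$, and let $a'=a_\star(z+\tau b_i)$. We claim that every $a\in\mathbb A$ satisfies
\begin{align}\label{eq:swap}
\Delta(z,a)\ge\alpha\tau(a_i-a_i'-\tau).
\end{align}
This is trivial unless $a_i>a_i'+\tau$. In that case $a-\tau e_i$ and $a'+\tau e_i$ lie in the box. Using the first at $z+\tau b_i$ and the second at $z$ exchanges the two successors, so the terms in $\tilde h$ cancel. The new advantages are nonnegative and $\Delta(z+\tau b_i,a')=0$. Hence
\begin{align*}
\Delta(z,a)\ge\ell_i(a_i)-\ell_i(a_i-\tau)-\ell_i(a_i'+\tau)+\ell_i(a_i'),
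\end{align*}
and strong convexity gives~\eqref{eq:swap}.

Let $S_i(z)=a_{\star,i}(z+\tau b_i)+\tau-a_{\star,i}(z)$. Taking $a=a_\star(z)$ in~\eqref{eq:swap} shows that $S_i\ge0$. Inequality~\eqref{eq:swap} and its mirror image read
\begin{align*}
\alpha\tau(a_i-a_{\star,i}(z))-\Delta(z,a)&\le\alpha\tau S_i(z),\\
\alpha\tau(a_{\star,i}(z)-a_i)-\Delta(z,a)&\le\alpha\tau S_i(z-\tau b_i).
\end{align*}
Since $t|a-a_\star|\le\alpha\tau\max_i|a_i-a_{\star,i}|$, we get
\begin{align*}
G_t(z)\le\alpha\tau\sum_i\big[S_i(z)+S_i(z-\tau b_i)\big].
\end{align*}
Multiply by $\chi$, integrate, and move the differences from the bounded functions $a_{\star,i}$ onto $\chi$. This gives $\int\chi G_t\dd z\le CZ^nt^2$, with $C$ independent of $\ell_\mathrm s$.

\end{document}
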